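# Worst-Case Stopping Time of Gaussian Blurring Mean-Shift: Independent of Image Size, Exponential in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many iterations Gaussian blurring mean-shift (GBMS) performs, in exact arithmetic, before its stopping criterion is met. The known energy argument allows this number to grow linearly with the number of points $N$. (1) We prove that if all but two features have bounded range, as in any image, the number of iterations is bounded in terms of the dimension $D$ and the ratios of range and tolerance to bandwidth. The bound does not depend on $N$, the spatial extent or the number of clusters. (2) We prove the same for the flat kernel, and hence for the Hegselmann–Krause model in the plane. (3) The Gaussian bound is exponential in $D$, and we show that it must be: some datasets of the same class, with $D=O(\log N)$, take $N^{\Omega(1)}$ iterations. (4) With an exactly doubly stochastic normalisation and a fixed ratio of tolerance to bandwidth, the algorithm stops on every dataset within $O(\min(\log N, D\log D))$ iterations.

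---

Let $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^D$ and fix a bandwidth $\sigma>0$. One iteration of *Gaussian blurring mean-shift* (Fukunaga & Hostetler, 1975; Cheng, 1995) moves all points simultaneously by

$$\mathbf x_n\leftarrow\frac1{d_n}\sum_m w_{nm}\mathbf x_m,\qquad w_{nm}=e^{-\|\mathbf x_n-\mathbf x_m\|^2/2\sigma^2},\qquad d_n=\sum_m w_{nm}.\tag{1}$$

Run forever, this collapses the dataset to one point. Carreira-Perpiñán (2006) made it a practical clustering method by supplying a stopping criterion. Write $e_n^{(\tau)}=\|\mathbf x_n^{(\tau)}-\mathbf x_n^{(\tau-1)}\|$ for the updates and $\bar e^{(\tau)}$ for their average. Let $H^{(\tau)}$ be the entropy of their histogram, with $0.9N$ equal bins on $[0,\max_n e_n^{(\tau)}]$. The algorithm stops at the first $\tau$ for which

$$\bar e^{(\tau)}<\texttt{tol}\qquad\text{or}\qquad |H^{(\tau)}-H^{(\tau-1)}|<10^{-8}.\tag{2}$$

He observed 10 to 25 iterations on images. His case for GBMS over spectral clustering rests on this count being small however many clusters there are.

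The existing theory does not explain that observation. Convergence proofs and asymptotic rates (Cheng, 1995; Carreira-Perpiñán, 2006; Chen, 2015; Yamasaki & Tanaka, 2024) concern the limit, whereas (2) is meant to fire long before it. To our knowledge, the best general bound on the stopping time comes from the ascent property of the *energy* $\sum_{nm}w_{nm}$ (Cheng, 1995; Yamasaki & Tanaka, 2024). The energy is at most $N^2$ and increases by at least $\sum_n d_ne_n^2/\sigma^2$ per iteration. By Cauchy–Schwarz,

$$\sum_{\tau\ge1}(\bar e^{(\tau)})^2\le\sigma^2\sup_\tau\sum_n\frac1{d_n^{(\tau)}}\le N\sigma^2.\tag{3}$$

For the flat kernel the corresponding bound is $N\sigma^2/4$ (Chazelle & Wang, 2017; see also Martinsson, 2016). At a fixed bandwidth, these bounds grow in proportion to the area of an image.

The difficulty is that energy is quadratic in cluster size. When two clusters of $m$ points merge, they release enough energy to move of order $m^2$ isolated points by one bandwidth. So the question is whether a few heavy clusters can keep most of the data moving.

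We show that they cannot if only two features are unbounded and the others are fixed in number and range (sections 1 and 2), and that they can in high dimension (section 3). We then remove the effect by changing the normalisation in (1) (section 4). Table 1 collects the bounds. Throughout, arithmetic is exact and $\varepsilon=\texttt{tol}/\sigma\le1$.

| Algorithm | Datasets | Iterations |
|---|---|---|
| GBMS, by (3) | all | $O(N/\varepsilon^2)$ |
| GBMS | two unbounded features, the rest of range $\rho\sigma$ | at most $(2+\rho)^{O(D)}/\varepsilon^{12}$ |
| Flat kernel | the same | $O_{D,\rho}(1/\varepsilon^{12})$ |
| GBMS | worst case in that class, $\rho=1$, $D$ large | at least $e^{\Omega(D)}$ and $N^{\Omega(1)}$ |
| Balanced GBMS | all | $O(\min\{\log N,\,D\log(2D/\varepsilon)\}/\varepsilon^2)$ |

*Table 1.* Number of iterations until (2) is met. The last four rows are Theorems 1–4.

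## 1. Stopping Time of GBMS on Images

Say that a dataset has *range* $\rho$ if it lies in $\mathbb R^2\times[0,\rho\sigma]^{D-2}$. A greyscale or colour image of any size has this form after a translation, with the pixel location as the first two features. The iterates stay in the convex hull of the data, so they keep this form.

**Theorem 1.** *There is an absolute constant $C$ such that, for every dataset of range $\rho$ and every $T\ge1$, GBMS satisfies*

$$\sum_{\tau=1}^T(\bar e^{(\tau)})^2\le CL\sigma^2\,T^{5/6},\qquad L=e^{D/2}(1+\rho)^{D-2}.$$

*Hence it stops within $1+(CL/\varepsilon^2)^6$ iterations.*

We measure the energy in a spatial window of size $R$ and take its square root, which scales like the number of points. Energy can leave the window only along stretched pairs of points (Lemma 1). If the data are nearly at rest, such pairs cannot be concentrated (Lemma 2). Together these make the leak smaller than the reciprocal of the window's area.

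**Notation.** Take $\sigma=1$. In this section $c$ and $C$ are positive absolute constants. Let $r_{nm}=\|\mathbf x_n-\mathbf x_m\|$, and let $\mathbf v_n$ be the displacement of $\mathbf x_n$ in the current iteration, so that

$$d_n\mathbf v_n=\sum_m w_{nm}(\mathbf x_m-\mathbf x_n).$$

Primes denote values after the iteration. Fix $R\ge4$ and $\mathbf z\in\mathbb R^2$. If $\mathbf s$ is the spatial part of $\mathbf x$, put

$$\varphi(\mathbf x)=\sqrt{1+\|\mathbf s-\mathbf z\|^2/R^2},\qquad \psi=e^{-\varphi},\qquad \psi_n=\psi(\mathbf x_n).$$

Then $\|\nabla\varphi\|\le1/R$ and $0\preceq\nabla^2\varphi\preceq\mathbf I/R^2$. The local mass, energy, motion and tension are

$$M=\sum_n\psi_n,\quad E=\sum_{nm}\psi_n\psi_mw_{nm},\quad V=\sum_n\psi_n^2d_n\|\mathbf v_n\|^2,\quad S=\sum_n\psi_n^2t_n,$$

where $t_n=\sum_m w_{nm}r_{nm}^2e^{r_{nm}}$. Jensen's inequality and $\psi_n\le\psi_me^{r_{nm}/R}$ give

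$$E\le M^2,\qquad V\le S\le CM^2.\tag{4}$$

Define $b_n$ and $\mathbf h_n$ by

$$\sum_m\psi_mw_{nm}=\psi_n(d_n+b_n),\qquad \sum_m\psi_mw_{nm}(\mathbf x_m-\mathbf x_n)=\psi_n(d_n\mathbf v_n+\mathbf h_n).$$

With $u_n=\sum_m w_{nm}r_{nm}^2e^{r_{nm}/R}$ we have

$$\|\mathbf h_n\|\le u_n/R,\qquad |b_n|\,\|\mathbf v_n\|\le u_n/R,\qquad u_n\le t_n,\qquad u_n^2\le3d_nt_n.\tag{5}$$

The first two bounds use $|\psi_m/\psi_n-1|\le(r_{nm}/R)e^{r_{nm}/R}$. The second also uses Chebyshev's sum inequality for the increasing functions $r$ and $re^{r/R}$, under the weights $w_{nm}/d_n$. The last is Cauchy–Schwarz, with $r^2e^{2r/R}\le3e^r$.

**Lemma 1.** $E'-E\ge\frac12V-52R^{-2}S$.

*Proof.* The iteration multiplies the term $\psi_n\psi_mw_{nm}$ by $e^a\ge1+a$, where

$$a=-(\varphi_n'-\varphi_n)-(\varphi_m'-\varphi_m)-(\mathbf x_n-\mathbf x_m)\cdot(\mathbf v_n-\mathbf v_m)-\tfrac12\|\mathbf v_n-\mathbf v_m\|^2.$$

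Let $\boldsymbol\gamma_n=\nabla\varphi(\mathbf x_n)$. Then $\varphi_n'-\varphi_n\le\boldsymbol\gamma_n\cdot\mathbf v_n+\|\mathbf v_n\|^2/2R^2$. The matrix $(w_{nm})$ is positive semidefinite, so we may drop the term $\sum\psi_n\psi_mw_{nm}\mathbf v_n\cdot\mathbf v_m\ge0$. Summing over $n,m$ and using symmetry,

$$\begin{aligned}E'-E\ge{}&(1-R^{-2})V-2\sum_n\psi_n^2d_n\boldsymbol\gamma_n\cdot\mathbf v_n\\&+\sum_n\psi_n^2\left[2\mathbf h_n\cdot\mathbf v_n-(1+R^{-2})b_n\|\mathbf v_n\|^2-2b_n\boldsymbol\gamma_n\cdot\mathbf v_n\right].\end{aligned}$$

By (5), the absolute value of the bracket is at most

$$4u_n\|\mathbf v_n\|/R+2t_n/R^2\le\tfrac14d_n\|\mathbf v_n\|^2+50t_n/R^2.$$

The remaining sum looks to be of order $1/R$, but it has a cancellation. Let $\mathbf G_n=\nabla(\psi^2)(\mathbf x_n)=-2\psi_n^2\boldsymbol\gamma_n$. Since $\nabla^2(\psi^2)\preceq4\psi^2R^{-2}\mathbf I$,

$$\sum_n\mathbf G_n\cdot d_n\mathbf v_n=-\frac12\sum_{nm}w_{nm}(\mathbf G_m-\mathbf G_n)\cdot(\mathbf x_m-\mathbf x_n)\ge-2R^{-2}S.\tag{6}$$

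Adding these estimates proves the lemma. ∎

With only the bound $S\le CM^2$, the leak in Lemma 1 would be of order $R^{-2}$. That is exactly the reciprocal of the window's area, which is not enough. The next lemma gains a power of $R$. It is a local, quantitative form of the fact that the only fixed points of GBMS are collapsed datasets.

**Lemma 2.** *If $V\le208R^{-2}S$, then $S\le CR^{-4}M^2$ or $S\le CR^{-2/5}M\sqrt E$.*

*Proof.* Let $\lambda=4\sqrt{\ln R}$. Write $A\lesssim B$ if $A\le Ce^{C\lambda}B$, and note that $e^{C\lambda}=R^{o(1)}$.

The pairs with $r_{nm}>\lambda$ contribute at most $Ce^{-\lambda^2/4}M^2=CR^{-4}M^2$ to $S$. If they contribute at least half of $S$, the first alternative holds. Assume they do not, and put

$$\nu_n=\sum_{m:\,r_{nm}\le\lambda}\psi_m,\qquad a_n=\sum_{m:\,r_{nm}\le\lambda}\psi_mw_{nm}r_{nm}^2\le\nu_n.$$

Then

$$S\lesssim\sum_n\psi_na_n\lesssim E.\tag{7}$$

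Consider the vector field

$$\mathbf F(\mathbf x)=\sum_k\psi_k\,\frac{\mathbf x-\mathbf x_k}{\sqrt{1+\|\mathbf x-\mathbf x_k\|^2}},\qquad \mathbf F_n=\mathbf F(\mathbf x_n).$$

It satisfies $\|\mathbf F\|\le M$. Its Jacobian is symmetric and at least $\sum_k\psi_k(1+\|\mathbf x-\mathbf x_k\|^2)^{-3/2}\,\mathbf I$. Hence $(\mathbf F_m-\mathbf F_n)\cdot(\mathbf x_m-\mathbf x_n)$ is always nonnegative. When $r_{nm}\le\lambda$, it is at least $(1+4\lambda^2)^{-3/2}\nu_nr_{nm}^2$. Therefore

$$Q:=\sum_{nm}\psi_n\psi_mw_{nm}(\mathbf F_m-\mathbf F_n)\cdot(\mathbf x_m-\mathbf x_n)\gtrsim\sum_n\psi_na_n^2\ge\frac1M\Big(\sum_n\psi_na_n\Big)^2\gtrsim\frac{S^2}M.$$

On the other hand, symmetry, Cauchy–Schwarz and (5) give

$$Q=-2\sum_n\psi_n^2\,\mathbf F_n\cdot(d_n\mathbf v_n+\mathbf h_n)\le2M\left(\Big(V\sum_n\psi_n^2d_n\Big)^{1/2}+\frac SR\right).$$

Separating pairs with $r_{nm}\le1$ from the others shows that $\sum_n\psi_n^2d_n\le2E+S$. By (7) and the hypothesis on $V$, we get $Q\lesssim ME/R$. Thus $S^2\lesssim M^2E/R$, which implies the second alternative. ∎

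*Proof of Theorem 1.* We claim that every iteration satisfies

$$\sqrt{E'}-\sqrt E\ge c\,V/M-CR^{-12/5}M.\tag{8}$$

If $V>208R^{-2}S$, Lemma 1 gives $E'\ge E+V/4$, and (8) follows from (4).

Otherwise Lemma 2 applies. In both of its cases, $V/M\le CR^{-12/5}M$. Moreover $E'\ge E-\beta$ with $\beta=52R^{-2}S$, so

$$\sqrt{E'}\ge\sqrt E-\min\{\sqrt\beta,\ \beta/\sqrt E\}.$$

In both cases this minimum is at most $CR^{-12/5}M$. This proves (8).

At every iteration, $\int M\,d\mathbf z$ is the same absolute multiple of $R^2N$. Also $0\le\sqrt E\le M$. Integrating (8) over $\mathbf z$ and summing over $T$ iterations gives

$$\sum_{\tau=0}^{T-1}\int\frac{V^{(\tau)}}{M^{(\tau)}}\,d\mathbf z\le CR^2N(1+TR^{-12/5}).\tag{9}$$

It remains to compare $V$ with the average update. Divide $\mathbb R^D$ into unit cubes. A point in a cube containing $k$ points has $d_n\ge ke^{-D/2}$. At most $(1+\rho)^{D-2}$ occupied cubes lie over each unit square of the spatial plane. So the sum of $1/d_n$ over such a square is at most $L$, and

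$$\sum_n\psi_n^2/d_n\le CLR^2.$$

Two applications of Cauchy–Schwarz now give

$$cR^2\sum_n\|\mathbf v_n\|\le\int\sum_n\psi_n^2\|\mathbf v_n\|\,d\mathbf z\le C\sqrt L\,R\int\sqrt V\,d\mathbf z\le C\sqrt{LN}\,R^2\left(\int\frac VM\,d\mathbf z\right)^{1/2}.$$

With (9), this yields $\sum_{\tau\le T}(\bar e^{(\tau)})^2\le CLR^2(1+TR^{-12/5})$. Take $R=4T^{5/12}$ to obtain the first assertion.

If the algorithm has not stopped after $T$ iterations, then $T\varepsilon^2\le CLT^{5/6}$. This gives the second assertion. ∎

## 2. Extension to the Flat Kernel

Replacing $w_{nm}$ in (1) by the indicator of $\|\mathbf x_n-\mathbf x_m\|\le\sigma$ gives the original algorithm of Fukunaga and Hostetler (1975). It is also the opinion model of Hegselmann and Krause (2002).

**Theorem 2.** *With the flat kernel, every dataset of range $\rho$ satisfies, for all $T\ge1$,*

$$\sum_{\tau=1}^T(\bar e^{(\tau)})^2\le C_D(1+\rho)^{D-2}\sigma^2T^{5/6},$$

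*where $C_D$ depends only on $D$.*

In particular, in the plane the average step of the Hegselmann–Krause model drops below $\varepsilon\sigma$ at some iteration among the first $O(\varepsilon^{-12})$. This holds for any number of agents and any initial positions.

*Proof.* Constants may now depend on $D$. Keep the notation of section 1 with the new $w_{nm}$, but define

$$E=\sum_{nm}\psi_n\psi_m(1-r_{nm}^2)_+.$$

The bounds (4), (5) and (6) remain valid, and now $\|\mathbf v_n\|\le1$.

Divide space into cubes of diameter $1/2$, and let $N_B$ be the number of points in cube $B$. Each cube interacts with boundedly many others, and $\psi$ varies over these by a bounded factor. Using $2N_BN_{B'}\le N_B^2+N_{B'}^2$, we get

$$S\le C\sum_n\psi_n^2d_n\le CE.\tag{10}$$

The flat kernel is not positive semidefinite. As a substitute we show

$$Y:=\sum_{nm}\psi_n\psi_mw_{nm}\|\mathbf v_n+\mathbf v_m\|^2\ge cV.\tag{11}$$

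Within a cube $B$,

$$\sum_{n,m\in B}\|\mathbf v_n+\mathbf v_m\|^2\ge2N_B\sum_{n\in B}\|\mathbf v_n\|^2.$$

This controls the terms $w_{nm}\|\mathbf v_n\|^2$ of $V$ with $n\in B$, $m\in B'$ and $N_{B'}\le N_B$. If $N_{B'}>N_B$, use $\|\mathbf v_n\|^2\le2\|\mathbf v_n+\mathbf v_m\|^2+2\|\mathbf v_m\|^2$. The first term is part of $Y$, and the second is of the kind just treated. This proves (11).

Write $\psi_n'\psi_m'=\psi_n\psi_m(1+\theta_{nm})$, where

$$\theta_{nm}=-\boldsymbol\gamma_n\cdot\mathbf v_n-\boldsymbol\gamma_m\cdot\mathbf v_m+O\big(R^{-2}(\|\mathbf v_n\|^2+\|\mathbf v_m\|^2)\big).$$

Since $(1-r_{nm}'^2)_+\ge w_{nm}(1-r_{nm}'^2)$,

$$E'-E\ge\sum_{nm}\psi_n\psi_mw_{nm}\left[(r_{nm}^2-r_{nm}'^2)+\theta_{nm}-\theta_{nm}r_{nm}'^2\right].$$

We bound the three resulting sums.

- The first equals $Y+4\sum_n\psi_n^2(\mathbf h_n\cdot\mathbf v_n-b_n\|\mathbf v_n\|^2)$. By (5), it is at least $Y-CR^{-1}\sqrt{VS}$.
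- The second is at least $-CR^{-2}(S+V)$, by (5) and (6).
- The third is at least $-CR^{-1}(\sqrt{VS}+V)$, because $r_{nm}'^2\le3(r_{nm}^2+\|\mathbf v_n\|^2+\|\mathbf v_m\|^2)$.

So $E'-E\ge cV-CR^{-2}S$ once $R$ exceeds a constant $R_0$. This replaces Lemma 1.

The proof of Lemma 2 applies with $\lambda=1$, with (10), and with a different constant in place of 208. The rest of the proof of Theorem 1 applies with the smaller cubes and $R=R_0T^{5/12}$. ∎

## 3. Slow Datasets in High Dimension

We show that the exponential dependence on $D$ in Theorem 1 is necessary, even when both tests in (2) are used.

**Theorem 3.** *For every sufficiently large $T$ there is a dataset of range 1, with $N=O(T^{720})$ and $D=O(\log T)$, such that GBMS does not stop in its first $T$ iterations for any $\texttt{tol}\le\sigma$. In each of these iterations, a fraction $1-o(1)$ of the points move by more than $\sigma$ and remain farther than $\sigma$ from every other point.*

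Unused features can be set to zero. So, for fixed $\rho\ge1$ and $\varepsilon\le1$, the worst-case number of iterations over datasets of range $\rho$ is $e^{\Theta(D)}$. Merging coincident points does not help on these datasets, since almost all points stay isolated.

We first build a planar track along which heavy points hand over a weightless *rider*. We then use the other features to let exponentially many riders share the track without attracting one another. Take $\sigma=1$. All $o(1)$ and $O(\cdot)$ terms refer to $T\to\infty$, uniformly in the iteration and in the parameters below.

**The planar layout.** Let $\Delta=\sqrt{8\ln T}$, so that $e^{-\Delta^2/2}=T^{-4}$. There are two tracks, with abscissae

$$z_{1k}=k\Delta,\qquad z_{20}=-\Delta,\qquad z_{2k}=z_{2,k-1}-(\Delta+\beta_k).$$

For odd $k$ we set $\beta_k=1$. For even $k$, $\beta_k\in[-1,1]$ is a parameter.

For $i=1,2$ and $1\le k\le T$, *column* $(i,k)$ consists of:

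- two *sinks* of weight $T^4$, at $(z_{ik},\pm2\Delta)$;
- two *anchors* of weight 1, at $(z_{ik},\pm(2\Delta-g_{ik}))$, where $g_{ik}\in[\Delta-1,\frac54\Delta]$ is a parameter.

Rider $i$ starts at $(z_{i0},0)$. A *planar step* moves each of these points to the Gaussian-weighted mean of the anchors and sinks, with the weights just given. Riders carry no weight in a planar step.

**The other features.** Let $q$ be the power of 2 in $[T^{240},2T^{240})$. Put $\delta=1/1200$ and $\ell=\lceil3\delta^{-2}\ln q\rceil$.

There is a subgroup $\mathcal C$ of $\{\pm1\}^\ell$ with $q$ elements such that distinct elements have inner product at most $\delta\ell$ in absolute value. Indeed, evaluate $\ell$ independent uniform characters on a group $\mathbb F_2^{\log_2q}$. By Hoeffding's inequality, the probability of failure is at most $2qe^{-\delta^2\ell/2}<1$.

Rescale the elements of $\mathcal C$ to have squared norm $\ln q$. In $\mathbb R^{3\ell}$, call $(\mathbf c_1,\mathbf c_2,\mathbf c_3)$, with each $\mathbf c_j\in\mathcal C$, a *triangle*. Its three *edges* are

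$$\tfrac32(\mathbf c_1,\mathbf c_2,\mathbf 0),\qquad\tfrac32(\mathbf c_1,\mathbf 0,\mathbf c_3),\qquad\tfrac32(\mathbf 0,\mathbf c_2,\mathbf c_3).$$

A triangle is the mean of its edges. There are $q^3$ triangles and $3q^2$ edges. We call them *labels*.

The dataset lies in $\mathbb R^2\times\mathbb R^{3\ell}$. Let $\mu=\lceil q^{7/8}\rceil$. Over each edge, place $\mu$ copies of every anchor and $\mu T^4$ copies of every sink. Over each triangle, place one copy of each rider.

The $2q^3$ riders make up a fraction $1-O(T^{-25})$ of the data. The dataset has range 1 after a translation, and its diameter is at most $T^{1+o(1)}$. Its size and dimension are as stated in the theorem.

Suppose two labels agree in $j$ nonzero blocks. Up to a factor $q^{\pm5\delta}$, their Gaussian affinity is:

- $q^{-9(2-j)/4}$ for two edges;
- $q^{-15/4+3j/2}$ for an edge and a triangle;
- $q^{-(3-j)}$ for two triangles.

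A given label agrees in $j$ blocks with $O(q^{2-j})$ edges and $O(q^{3-j})$ triangles. Since $q^{5\delta}=O(T)$, the total affinities are as follows.

| Seen from | Own edge(s) | All other edges | All triangles |
|---|---|---|---|
| an edge | $1$ | $O(Tq^{-5/4})$ | $O(Tq^{1/4})$ |
| a triangle | $q^{-3/4}$ each | $O(Tq^{-5/4})$ | $O(T)$ |

*Table 2.* Total Gaussian affinities between labels.

The dataset is invariant under coordinatewise multiplication by $\mathcal C^3$, under permutation of the three blocks, and under reflection in the horizontal axis of the plane. GBMS preserves these symmetries. They act transitively on edges and on triangles, and the stabiliser of a triangle permutes its edges transitively. Hence, at all times:

- all copies of a planar point have the same planar position;
- riders stay on the horizontal axis;
- each rider gives equal total affinity to the points placed over each of its three edges;
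- all copies of rider $i$ have the same update $e_i^{(\tau)}$.

**Lemma 3.** *For all values of the parameters and all $\tau\le T$:*

*(a) the last $3\ell$ features of every point are within $\tau T^{-13/2}$ of its label;*

*(b) in the plane, each sink, and the abscissa of each anchor, is within $\tau T^{-7/2}$ of its initial value;*

*(c) the depth $g=2\Delta-y$ of an upper anchor at height $y$ lies in $[0,\frac54\Delta+\tau T^{-2}]$.*

*Moreover, each of the first $T$ iterations agrees in the plane with a planar step up to an error of $T^{-4}$. It changes each depth to*

$$g'=\frac{g}{1+e^{(\Delta^2-g^2)/2}}+\eta,\qquad|\eta|\le T^{-2}.\tag{12}$$

*Proof.* We use induction on $\tau$. By (a), the factor that the last $3\ell$ features contribute to any affinity equals the affinity of the labels times $1\pm T^{-11/2+o(1)}$.

Each edge carries $O(\mu T^5)$ points. An anchor or sink receives affinity at least $\mu$ from its own copies. By Table 2, all points not placed over its edge together contribute less than $T^{-8}$ times that.

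A rider stays in the convex hull of the data. So it is within horizontal distance $\frac32\Delta+1$ of a column. A sink of that column gives it affinity at least

$$\mu T^4q^{-3/4}e^{-(9/4+4)\Delta^2/2}\,T^{-o(1)}=T^{9-o(1)}.$$

By Table 2, all points not placed over its three edges together contribute $O(T)$.

In both cases, ignoring the foreign points changes the update by at most $T^{-7+o(1)}$. Once they are ignored, the last $3\ell$ features are averaged over the point's own edge, or equally over its three edges. This does not increase the maximum distance to the labels, which proves (a) at the next iteration.

The remaining affinities are proportional to those of the planar step, up to the factor $1\pm T^{-11/2+o(1)}$. Multiplying by the diameter gives a planar error of at most $T^{-9/2+o(1)}\le T^{-4}$.

Now consider the planar step. Consecutive columns are at least $\Delta-1$ apart. So the horizontal Gaussian factors of all other columns sum to at most $T^{-4+o(1)}$, even when weighted by distance. A sink outweighs the anchors of its column by a factor $T^4$, so it moves by at most $T^{-4+o(1)}$.

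Take an upper anchor of depth $g$. Its affinity to itself is 1. Its affinity to its own sink is

$$T^4e^{-g^2/2}\,(1\pm T^{-5/2+o(1)}).$$

Relative to these two, the anchors and sinks of other columns contribute at most $T^{-4+o(1)}$. By (c), the lower half of its own column contributes at most $T^{-9+o(1)}$. So the anchor moves to the weighted mean of itself and its sink, up to an error $T^{-4+o(1)}$.

This gives (b) and (12). The upper bound in (c) follows from (12). The lower bound holds because the anchor stays in the convex hull. ∎

*Proof of Theorem 3.* We choose the parameters with the Poincaré–Miranda theorem (Kulpa, 1997). It says that a continuous map from a box in $\mathbb R^p$ to $\mathbb R^p$ has a zero if, for each $j$, its $j$th component is nonpositive on the lower $j$th face and nonnegative on the upper one.

To the parameter $g_{ik}$ assign the function $g_{ik}^{(k-1)}-\Delta$, where $g_{ik}^{(\tau)}$ is the depth after $\tau$ iterations.

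- If $g_{ik}=\Delta-1$, this function is negative, because by (12) a depth increases by at most $T^{-2}$ per iteration.
- If $g_{ik}=\frac54\Delta$, it is positive. Indeed, while $g\ge\frac54\Delta-1$, the exponential in (12) is at most $T^{-9/4+o(1)}$, so $g$ changes by $O(T^{-2})$ per iteration.

To the parameter $\beta_k$, for even $k$, assign

$$\beta_k+\operatorname{clip}\big(e_2^{(k)}-e_1^{(k)}-\beta_k\big),$$

where clip is the projection onto $[-\frac12,\frac12]$. This also has the required signs. Fix a common zero of all these functions.

The anchors of column $(i,k)$ now have height exactly $\pm\Delta$ at time $k-1$. By (12), they have absolute height at least $\frac32\Delta-1/T$ from time $k$ on.

We claim that rider $i$ is at $(z_{i\tau}+o(1),0)$ at each time $\tau\le T$. Suppose it is within distance 1 of $(z_{i\tau},0)$ at a time $\tau<T$. In the planar step it sees the following weights.

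- The anchors of column $(i,\tau+1)$ have weight $T^{-8+o(1)}$.
- The anchors of columns with index $k\le\tau$ have total weight at most $T^{-9+o(1)}$, because of their height.
- All remaining anchors are at horizontal distance at least $2\Delta-O(1)$, and have total weight at most $T^{-16+o(1)}$.
- The sinks have total weight at most $T^{-12+o(1)}$.

These bounds also hold when the terms are weighted by distance. So the rider lands within $T^{-1+o(1)}$ of $(z_{i,\tau+1},0)$, which proves the claim.

It follows that

$$e_1^{(k)}=\Delta+o(1),\qquad e_2^{(k)}=\Delta+\beta_k+o(1).$$

Thus the clip is inactive at our zero, and $e_1^{(k)}=e_2^{(k)}$ exactly for even $k$. For odd $k$ the two updates differ by $1+o(1)$, which is far more than the width of a bin.

The points other than riders contribute $O(T^{-25}\ln N)$ to the entropy. So $H^{(k)}$ alternates between $o(1)$ and $\ln2+o(1)$. Also $\bar e^{(k)}\ge\Delta-2>1$. Neither test in (2) fires.

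Finally, distinct labels are at distance of order $\sqrt{\ln q}$, and the two tracks are at least $\Delta-o(1)$ apart. So every rider remains isolated. ∎

## 4. Balanced GBMS Algorithm

The construction above exploits an asymmetry of (1): riders give almost all their weight to anchors, while anchors give almost none to riders. We can remove this asymmetry.

Let $\mathbf W=(w_{nm})$. There is a unique positive diagonal matrix $\mathbf A$ such that $\mathbf P=\mathbf{AWA}$ is doubly stochastic (Sinkhorn, 1964). With $\mathbf X$ the $D\times N$ data matrix, *balanced GBMS* iterates $\mathbf X\leftarrow\mathbf{XP}$, recomputing $\mathbf P$ exactly at each iteration.

**Theorem 4.** *For every dataset in $\mathbb R^D$ and every $T\ge1$, balanced GBMS satisfies*

$$\sum_{\tau=1}^T\frac1N\sum_n(e_n^{(\tau)})^2\le\sigma^2\min\{\ln N,\ D\ln(140T)\}.$$

*Hence it stops within $1+O(\min\{\ln N,\ D\ln(2D/\varepsilon)\}/\varepsilon^2)$ iterations.*

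*Proof.* Take $\sigma=1$ and call the left-hand side $\kappa$. Let

$$J(\mathbf X)=\min\left\{\tfrac12\,\mathrm E\|\mathbf x_n-\mathbf x_m\|^2+I(n;m)\right\}.$$

The minimum is over pairs of random indices with uniform marginals, and $I$ is mutual information. The minimiser is the law $\mathbf P/N$, because the objective exceeds its value there by the relative entropy with respect to $\mathbf P/N$. Taking $m=n$ shows that $0\le J\le\ln N$.

Under the law $\mathbf P/N$, the first term equals $\frac1N\operatorname{tr}\mathbf X(\mathbf I-\mathbf P)\mathbf X^T$. Use the same law as a competitor for $\mathbf{XP}$. Since $\mathbf P\succeq0$,

$$J(\mathbf X)-J(\mathbf{XP})\ge\frac1N\operatorname{tr}\mathbf X(\mathbf I-\mathbf P)^2(\mathbf I+\mathbf P)\mathbf X^T\ge\frac1N\|\mathbf{XP}-\mathbf X\|_F^2.$$

Hence $\kappa\le J(\mathbf X^{(0)})-J(\mathbf X^{(T)})\le\ln N$.

For the second bound, let $(n,m)$ be optimal for $\mathbf X^{(T)}$, and put $t=\mathrm E\|\mathbf x_n^{(T)}-\mathbf x_m^{(T)}\|^2$. Let $\mathbf Z$ be the coordinatewise integer part of $\mathbf x_n^{(0)}-\mathbf x_m^{(T)}$. Given $(m,\mathbf Z)$, draw a conditionally independent copy $n'$ of $n$.

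Then $n'$ is uniform and $\|\mathbf x_n^{(0)}-\mathbf x_{n'}^{(0)}\|^2\le D$. By data processing, $I(n;n')\le I(n;m)+H(\mathbf Z)$. Using $(n,n')$ as a competitor for $\mathbf X^{(0)}$ gives

$$\kappa\le H(\mathbf Z)+D/2-t/2.$$

Let $\mathbf U$ be independent and uniform on $[0,1)^D$. The entropy $H(\mathbf Z)$ equals the differential entropy of $\mathbf Z+\mathbf U$. Cauchy–Schwarz gives $\mathrm E\|\mathbf x_n^{(0)}-\mathbf x_n^{(T)}\|^2\le T\kappa$, so

$$\mathrm E\|\mathbf Z+\mathbf U\|^2\le3(D+T\kappa+t).$$

The Gaussian maximises entropy for a given second moment (Cover & Thomas, 2006). Therefore

$$H(\mathbf Z)\le\frac D2\ln\left(6\pi e\Big(1+\frac{T\kappa}D+\frac tD\Big)\right)\le\frac D2\ln(6\pi eT)+\frac\kappa2+\frac t2.$$

Combining the bounds gives $\kappa\le D\ln(6\pi e^2T)\le D\ln(140T)$. If the algorithm has not stopped after $T$ iterations, then $T\varepsilon^2\le\kappa$, which gives the last assertion. ∎

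## 5. Discussion

The closest earlier work to Theorem 1 in method is that of Gallay and Slijepčević (2015). They use a local energy balance to show that extended dissipative systems in one or two space dimensions approach equilibrium on average. Their bounds assume a bounded energy density and gain only a logarithm in two dimensions. For GBMS the energy density is unbounded, and the average in (2) is over points rather than over space or energy. The square root in (8) deals with these two differences, and Lemma 2 supplies a polynomial gain.

Testing the dynamics against a monotone field generated by the data is borrowed from interaction Morawetz estimates (Colliander et al., 2004). The code in section 3 is the standard random linear code. That a Gaussian mixture can have extra stationary points at the centres of simplices is known from Carreira-Perpiñán and Williams (2003).

Doubly stochastic normalisation has been studied for self-attention by Sander et al. (2022). The descent of $J$ under averaging is the familiar alternating minimisation of an entropic transport cost (Cuturi & Doucet, 2014). What section 4 adds is the resulting stopping time, in particular the bound that does not involve $N$.

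The results have several limitations.

- They concern when (2) fires, not the quality of the clustering at that moment.
- The exponents are far too large to predict the observed 10 to 25 iterations. What they establish is how the count scales.
- The slow datasets are exactly symmetric and finely tuned, and their spatial features do not form a pixel grid.
- Merging exactly coincident points leaves the trajectory unchanged and is covered. Merging at a positive distance is not covered, nor is approximate balancing.

We leave open the case of three or more unbounded features in fixed dimension. With $p$ such features, the window has volume $R^p$ while our leak is $R^{-5/2+o(1)}$, so the argument stops at $p=2$. We do not know whether the stopping time is bounded independently of $N$ for larger $p$.

## 6. Conclusion

At a fixed bandwidth, tolerance and feature range, GBMS stops after a bounded number of iterations on every image, whatever its size and number of clusters. The earlier guarantee grew linearly with the image. For data with two unbounded features and the rest of range at least one bandwidth, the worst-case count is exponential in the number of features. Making the averaging matrix doubly stochastic reduces that dependence to nearly linear, for all datasets.
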